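# THE COST OF THE MISSING LINK FOR LOG-CONCAVE DESIGNS

Claude

*Autonomous unpublished manuscript*

We ask how much information about the direction of the coefficient vector in a generalized linear model is lost when the link must be estimated. Suppose that the predictors have a log-concave density and that the working weight is a log-concave function of the linear predictor, as it is in linear, log-linear, logit and probit models. We prove that at most half of the information is lost, in every dimension and for every coefficient vector. The bound is attained with independent exponential predictors. Under further regularity conditions, each cycle of the population algorithm that alternates smoothing with scoring at least halves the error near the truth, to first order. Both results follow from a sharp inequality: for any log-concave density in the plane, the best linear predictor has at most twice the mean squared error of the conditional mean.

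*AMS subject classifications.* 62J12, 62G20, 60E15, 52A40.

*Key words and phrases.* Generalized linear model, link function, single index models, relative efficiency, log-concavity, correlation ratio.

## 1. Introduction.

Consider a response $Y$ and a vector $X$ of $p\ge2$ predictors satisfying

$$E(Y\mid X)=g(X^T\beta_0),\qquad \operatorname{Var}(Y\mid X)=\sigma^2V\{g(X^T\beta_0)\},\tag{1.1}$$

where $V$ is known and $\beta_0\ne0$. When the link $g$ is unknown, only the direction of $\beta_0$ is identified. Weisberg and Welsh (1994) proposed estimating it by alternating a kernel smooth for $g$ with Fisher scoring for the coefficients. They described their estimator as adaptive, meaning that it is asymptotically as good as if $g$ were known.

To make the comparison precise, let the columns of $\Gamma$ be a basis of the orthogonal complement of $\beta_0$, and index nearby directions by $\beta_0+\Gamma\theta$. Put $U=X^T\beta_0$ and $X_\perp=\Gamma^TX$, and let

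$$w(t)=g'(t)^2/V\{g(t)\}$$

be the working weight. If $g$ is known, and an intercept and $p$ coefficients are fitted as usual, the quasi-likelihood information for $\theta$ is $\sigma^{-2}I_1$, where

$$I_1=E\big[w(U)\{X_\perp-\mu_L(U)\}\{X_\perp-\mu_L(U)\}^T\big].\tag{1.2}$$

Here $\mu_L(U)$ is the least squares fit of $X_\perp$ on $(1,U)$ with weight $w(U)$. If $g$ is unknown, the information is $\sigma^{-2}I_0$, where

$$I_0=E\big[w(U)\{X_\perp-\mu(U)\}\{X_\perp-\mu(U)\}^T\big],\qquad \mu(U)=E(X_\perp\mid U).\tag{1.3}$$

This is the matrix $A^{-1}$ of Weisberg and Welsh, restricted to the identified directions. Its role as an efficiency bound, and estimators that attain it under regularity conditions, are treated by Newey and Stoker (1993), Carroll, Fan, Gijbels and Wand (1997) and Cui, Härdle and Zhu (2011).

For positive $w$, the two matrices agree exactly when $\mu$ is affine. This is the linearity condition of Li and Duan (1989), under which Shao, Cook and Weisberg (2010) obtained adaptive estimators. Hall and Li (1993) showed that the condition holds approximately for most directions in high dimensions. Neither result bounds the loss at a given direction where the condition fails. Taylor (1988) studied the related cost of estimating a link parameter in binary regression.

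The simulation of Weisberg and Welsh includes such a direction. Their predictors are independent exponentials, and in case D the direction is $(1,-1,0,\dots,0)^T$. Although $\mu$ is far from affine, they found that estimating the link cost little and that one or two cycles sufficed. We therefore ask how large the cost can be, and how slowly the algorithm can converge, over all log-concave designs.

When $w$ is log-concave too, we prove that $I_1\le2I_0$, and hence that the matrix governing local convergence has spectral radius at most $1/2$. Both constants are attained by the design and direction of case D, with the identity link.

The key is a sharp comparison of linear and nonlinear regression for log-concave pairs. A compactness argument shows that the ratio of the two mean squared errors has some universal bound. The sharp entropy inequality of OpenAI (2026), combined with the Gaussian upper bound for entropy, gives $(2\pi/e)^2\approx5.34$. We show that the best constant is 2.

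The closest sharp result we know is the varentropy inequality, $\operatorname{Var}\psi(U)\le1$ when $U$ has a log-concave density $e^{-\psi}$ on the line [Nguyen (2014); Fradelizi, Madiman and Wang (2016)]. It implies our inequality for the particular densities $e^{-z}1\{z>\psi(u)\}$. The same family underlies the spectral gap bound for slice sampling of Natarovskii, Rudolf and Sprungk (2021). In that family the conditional laws are all translates of one exponential law. We allow their scale and shape to vary arbitrarily, subject to joint log-concavity.

Section 2 states the results, Section 3 gives examples and examines the conditions, and Section 4 contains discussion. The main inequality is proved in the Appendix.

## 2. Results.

Our main result concerns two scalar random variables.

**THEOREM 1.** *If $(U,Z)$ has a log-concave density on $\mathbb R^2$, then*

$$\min_{c_0,c_1}E(Z-c_0-c_1U)^2\le2\,E\operatorname{Var}(Z\mid U).\tag{2.1}$$

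*Equality holds for $U=E_1-E_2$ and $Z=E_1+E_2$, where $E_1$ and $E_2$ are independent standard exponentials.*

No symmetry or independence is assumed. Equivalently, if the components of a log-concave pair are uncorrelated, no function of one can explain more than half of the variance of the other. The inequality is proved in the Appendix, and the equality is checked in Section 3.2.

To apply the theorem to model (1.1), we use two conditions:

(i) $X$ has a log-concave density on $\mathbb R^p$.

(ii) $w$ is log-concave on the range of $U$, and $0<Ew(U)<\infty$.

Inequalities between matrices refer to the nonnegative definite ordering.

**THEOREM 2.** *Under* (i) *and* (ii), *$I_0$ is positive definite and*

$$I_0\le I_1\le2I_0.$$

*For every $p\ge2$, the constant 2 is attained.*

PROOF. Multiply the density of $X$ by $w(x^T\beta_0)/Ew(U)$. The new density is log-concave, and the conditional law of $X$ given $U$ is unchanged. For $c\ne0$, the pair $(U,c^TX_\perp)$ then has a log-concave density by the theorem of Prékopa (1973) on marginals. For this pair, the left side of (2.1) is $c^TI_1c/Ew(U)$, and the expected conditional variance is $c^TI_0c/Ew(U)>0$. The conditional mean is the best predictor, so $I_0\le I_1$, and Theorem 1 gives $I_1\le2I_0$. Attainment is shown in Section 3.2. □

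Inverting the matrices gives the comparison of asymptotic variances.

**COROLLARY 1.** *Under* (i) *and* (ii), *$c^TI_0^{-1}c\le2c^TI_1^{-1}c$ for every $c$.*

Thus doubling the sample size compensates asymptotically for an unknown link. This holds for every smooth function of the direction, such as a ratio of coefficients.

We next consider the population version of the alternating algorithm. Given $\theta$, put $U_\theta=U+X_\perp^T\theta$ and form the smooth $g_\theta(t)=E(Y\mid U_\theta=t)$. Treating $g_\theta$ as the link, take one scoring step for the intercept and all $p$ coefficients, and let $\theta^+$ index the new direction. We need a regularity condition:

(iii) $X$ is bounded, $g$ is continuously differentiable, and $V$ is continuous and positive. For small $\theta$, $g_\theta$ is differentiable almost everywhere. As $\theta\to0$, $g_\theta'(U_\theta)\to g'(U)$ and $E(X_\perp\mid U_\theta)\to\mu(U)$ in mean square.

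**COROLLARY 2.** *Under* (i)–(iii), *as $\theta\to0$,*

$$\theta^+=(I-I_1^{-1}I_0)\theta+o(|\theta|).$$

*The eigenvalues of $I-I_1^{-1}I_0$ lie in $[0,1/2]$, and $\|\theta^+\|\le\{1/2+o(1)\}\|\theta\|$ in the norm $\|\theta\|^2=\theta^TI_1\theta$.*

PROOF. Use $(1,U_\theta,X_\perp)$ as regressors, and put $\omega_\theta=g_\theta'(U_\theta)/V\{g_\theta(U_\theta)\}$. Since $g_\theta(U_\theta)=E\{g(U)\mid U_\theta\}\to g(U)$ uniformly, $\omega_\theta\to g'(U)/V\{g(U)\}$ in mean square. The scores for $1$ and $U_\theta$ vanish. The score for $X_\perp$ is

$$E\big[\omega_\theta\{X_\perp-E(X_\perp\mid U_\theta)\}\{g(U)-g(U_\theta)\}\big]=-I_0\theta+o(|\theta|).$$

The scoring matrix converges to the $w$-weighted second moment matrix of $(1,U,X_\perp)$, whose inverse has lower right block $I_1^{-1}$. The step therefore changes the coefficient of $U_\theta$ by $O(|\theta|)$ and that of $X_\perp$ by $-I_1^{-1}I_0\theta+o(|\theta|)$. This proves the expansion. The matrix $I-I_1^{-1}I_0$ is self-adjoint for the stated norm, and Theorem 2 bounds its eigenvalues. □

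It is well known that the rate of an alternating algorithm is a squared canonical correlation between blocks of scores [Smyth (1996); Andresen and Spokoiny (2015)]. The new part of Corollary 2 is the bound of $1/2$ on that rate.

## 3. Examples.

**3.1. Standard links.** The weight is constant for normal errors with the identity link and for gamma errors with the log link. It is $e^t$ for the Poisson log-linear model and $e^t/(1+e^t)^2$ for the logit model. For the probit and complementary log-log models, $1/w(t)$ equals

$$\int_0^\infty e^{tx-x^2/2}\,dx\int_0^\infty e^{-tx-x^2/2}\,dx\qquad\text{and}\qquad\sum_{j\ge1}\frac{e^{(j-2)t}}{j!},$$

respectively. Both are log-convex, so $w$ is log-concave in all six cases.

**3.2. Exponential predictors.** Let $X_1,\dots,X_p$ be independent standard exponentials, and let $U=X_1-X_2$ and $Z=X_1+X_2$. These are uncorrelated, so the linear prediction error is $\operatorname{Var}Z=2$. Also,

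$$Z=|U|+2\min(X_1,X_2),$$

and the last term is standard exponential and independent of $U$. Hence $\operatorname{Var}(Z\mid U)=1$. This gives equality in Theorem 1. With the identity link and $V=1$, it gives equality in Theorem 2 for the contrast $c^TX_\perp=Z$.

Now keep this design and $V=1$, but take $g(t)=t^{k+1}$ for a positive integer $k$. After weighting by $w$, $U$ is still symmetric, while $|U|$ is gamma with shape $2k+1$. The ratio $c^TI_1c/c^TI_0c$ becomes $2k+2$. So log-concavity of $w$ cannot be dropped, even for monotone links. For $k=1$, the quadratic link of case E in Weisberg and Welsh (1994), the ratio is 4.

Condition (i) cannot be dropped either. With constant weight, $U=X_1$ normal and $X_2$ equal to $X_1^2$ plus a small independent error, the ratio is arbitrarily large.

**3.3. Arbitrary links.** For uniform designs there is an elementary bound that holds for every link, at the price of depending on $p$.

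**PROPOSITION 1.** *If $X$ is uniform on a convex body in $\mathbb R^p$ and $0<Ew(U)<\infty$, then $I_1\le p^2I_0$. The constant cannot be reduced.*

PROOF. Join a point of the body that minimizes $U$ to one that maximizes it. Along this segment $Z=c^TX_\perp$ is an affine function $l(U)$, and the segment meets every section $\{U=u\}$. Every point of a $k$-dimensional convex body is within Mahalanobis distance $\{k(k+2)\}^{1/2}$ of its centroid [Kannan, Lovász and Simonovits (1995), Theorem 4.1]. With $k=p-1$, this gives

$$\{E(Z\mid U)-l(U)\}^2\le(p^2-1)\operatorname{Var}(Z\mid U).$$

Multiplying by $w(U)$ and taking expectations proves the bound.

For sharpness, take the simplex with vertices $\pm e_1,e_2,\dots,e_p$, and let $U=X_1$ and $Z=X_2+\dots+X_p$. Then $Z=HB$, where $H=1-|U|$ and $B$ is Beta$(p-1,1)$ and independent of $U$. For even $w$, the information ratio is $1+(p^2-1)\operatorname{Var}H/EH^2$, with moments taken under the weighted law. It approaches $p^2$ as the weighted law of $H$ approaches a Bernoulli law with small mean. Taking $V=1$ and $g'=w^{1/2}$ realizes any smooth positive weight. □

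## 4. Discussion.

Theorem 2 also bounds the cost of a smooth parametric family of links. When $g'\ne0$, estimating link parameters adds finitely many functions of $U$ to the regressors $(1,U)$ in (1.2). The resulting information lies between $I_0$ and $I_1$, however many parameters are added.

Theorem 1 applies outside model (1.1). Duan and Li (1991) measured departure from elliptical symmetry by the proportion of variance that one linear combination explains nonlinearly in another, uncorrelated one. The maximum of this index over log-concave laws is $1/2$. Equivalently, the affine invariant $\Lambda$ of Alcorta (2026), which gives the worst-case efficiency of Gaussian likelihood under completely random dropout, has minimum $1/2$ over bivariate log-concave laws.

Corollary 2 is local and concerns the population algorithm. It does not address starting values or smoothing error. We have also not determined all cases of equality in (2.1), nor the best constant for $k$ indices. Predicting the sum of $k+1$ independent exponentials from their differences shows that this constant is at least $k+1$.

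## APPENDIX

**Proof of Theorem 1.** For an integrable log-concave function $f(u,z)$ with positive integral, write

$$L(f)=\min_{c_0,c_1}\int(z-c_0-c_1u)^2f,\qquad M(f)=\min_\varphi\int\{z-\varphi(u)\}^2f.$$

The ratio $L/M$ is unchanged by rescaling $f$ or $z$, by affine changes of $u$, and by adding an affine function of $u$ to $z$. We may thus take $f$ to be an *isotropic* density, one with mean zero and identity covariance.

Let $\gamma=e^{-\psi}$ be the density of $U$ and $\mathcal I$ the interior of its support. The function $\psi$ is convex by Prékopa's theorem. Let $m(u)$ and $s^2(u)$ be the conditional mean and variance of $Z$. Then $Em(U)=EUm(U)=0$, and we must prove

$$Em^2\le Es^2.\tag{A.1}$$

We use two standard facts.

*Compactness.* Isotropic log-concave densities in the plane satisfy a common bound $f\le Ce^{-c(|u|+|z|)}$ [Kim and Samworth (2016), Theorem 2]. Every sequence of them therefore has a subsequence converging almost everywhere to another such density [Cule and Samworth (2010), Proposition 2].

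*Crossing* [Karlin and Novikoff (1963)]. Suppose that $\varphi\not\equiv0$ is continuous on an open interval and $\int\varphi=\int u\varphi=0$. Then $\varphi$ changes sign at least twice. If $\varphi\le0$ on $[c_1,c_2]$ and $\varphi\ge0$ elsewhere, then $\int\chi\varphi\ge0$ for every convex $\chi$. To see the latter, subtract from $\chi$ the affine function agreeing with it at $c_1$ and $c_2$.

Say that $m$ has a *hump* if there are $u_1<u_0<u_2$ with $m(u_1)<0$, $m(u_0)>0$ and $m(u_2)<0$. Lemmas 1–3 prove (A.1) when there is no hump. Lemmas 4–6 show that, if the theorem were false, some density maximizing $L/M$ would have no hump.

For $x<y$ in $\mathcal I$, write $[\varphi]=\{\varphi(y)-\varphi(x)\}/(y-x)$, and put

$$P=\psi'_-(y)-[\psi]\ge0,\qquad Q=[\psi]-\psi'_+(x)\ge0.$$

**LEMMA 1.** *There is a continuous function $r$ on $\mathcal I$, with $0\le r\le s$, such that $\eta=m+r$ is locally a difference of convex functions and, for all $x<y$,*

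$$\eta'_-(y)-[\eta]\le r(y)P,\qquad[\eta]-\eta'_+(x)\le r(x)Q.\tag{A.2}$$

PROOF. The function $F(u,z)=\int_z^\infty f(u,t)\,dt$ is log-concave by Prékopa's theorem. For $t>\psi(u)$, define $q(u,t)$ by $F\{u,q(u,t)\}=e^{-t}$. Since $q(u,t)\ge z$ if and only if $t+\log F(u,z)\ge0$, the function $q$ is concave. Given $U=u$, $Z$ is distributed as $q\{u,\psi(u)+T\}$, where $T$ is standard exponential.

For $t\ge\psi(u)$, define the concave function

$$N(u,t)=E\{Tq(u,t+T)\}=\int_t^\infty(v-t)e^{t-v}q(u,v)\,dv.$$

Then $\partial N/\partial t=E\{(T-1)q(u,t+T)\}$. Let $r(u)$ be this derivative at $t=\psi(u)$. It is the cumulative residual entropy [Rao, Chen, Vemuri and Wang (2004)] of the conditional law.

Monotonicity of $q$ gives $r\ge0$, and the Cauchy–Schwarz inequality gives $r\le s$. Also $N\{u,\psi(u)\}=m(u)+r(u)=\eta(u)$. Both $m$ and $r$ are continuous, because $q$ is continuous and the conditional second moments are locally bounded.

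Take a supporting plane of $N$ at $(u,\psi(u)+\varepsilon)$ and let $\varepsilon\downarrow0$. Its slope in the first variable stays bounded, as we see by evaluating the plane at a fixed point on each side of $u$. In the limit, for some $c(u)$ and all $v\in\mathcal I$,

$$\eta(v)\le\eta(u)+c(u)(v-u)+r(u)\{\psi(v)-\psi(u)\}.$$

Thus $r(u)\psi-\eta$ has a supporting line from below at $u$. On a compact interval where $r\le\bar r$, the function $\bar r\psi-\eta$ has such a line at every point, so it is convex. The supporting line at $y$ gives

$$\eta'_+(y)-[\eta]\le r(y)\{\psi'_+(y)-[\psi]\}.$$

Applying this at points increasing to $y$ gives the first part of (A.2). The second is symmetric. □

The next proof is an induction over intervals, of the kind used in Bellman function arguments.

**LEMMA 2.** *Let $K\ge0$ be twice continuously differentiable with compact support in $\mathcal I$, and let $h=K''/\gamma$. Then*

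$$2E(hm)\le Eh^2+Es^2.$$

PROOF. Fix a compact interval $\mathcal I_0\subset\mathcal I$ containing the support of $K$. Call $[x,y]\subset\mathcal I_0$ *admissible* if $K$ lies on or above its chord over $[x,y]$. For such an interval, put

$$l=y-x,\qquad\xi=[K]-K'(y)\ge0,\qquad\zeta=K'(x)-[K]\ge0,$$

and

$$W(x,y)=\int_x^y\big\{(h+r)^2\gamma+2(K'-[K])\eta'\big\}\,du+\frac{\xi^2P}{\gamma(y)}+\frac{\zeta^2Q}{\gamma(x)}.$$

The interval $\mathcal I_0$ is admissible. Integration by parts shows that its value of $W$ is $Eh^2+\int_{\mathcal I_0}r^2\gamma-2E(hm)$. It therefore suffices to prove $W\ge0$ on all admissible intervals.

Suppose not. The function $W$ is lower semicontinuous, and $W\ge-Cl^2$ because $\eta'$ and $K''$ are bounded. Hence $W/l$ attains a negative minimum $-\varepsilon$ over admissible intervals, and there is a shortest minimizer $[x,y]$.

Suppose $K$ touches its chord at an interior point $t$. Then $K'(t)=[K]$, and both subintervals are admissible with the same chord slope. Their boundary terms at $t$ vanish. By convexity of $\psi$, their boundary terms at $x$ and $y$ do not exceed those of $[x,y]$. Thus $W(x,y)\ge W(x,t)+W(t,y)$, and the subintervals are shorter minimizers. This contradiction shows that $K$ lies strictly above its chord on $(x,y)$.

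We now move the endpoints inward. Holding $\psi'_-(y)$ and $\psi'_+(x)$ at their current values in $P$ and $Q$ gives an upper bound for $W$. With this convention, the left derivatives with respect to $y$ are

$$\partial[K]=-\frac\xi l,\qquad\partial\xi=-\frac\xi l-h\gamma,\qquad\partial\zeta=\frac\xi l,$$

$$\partial P=-\frac Pl,\qquad\partial Q=\frac Pl,\qquad\partial\frac1\gamma=\frac{P+[\psi]}\gamma,$$

where unmarked functions are evaluated at $y$. The left derivative of the upper bound is therefore

$$\gamma(h+r)^2-2\xi(\eta'_--[\eta])-2\xi hP+\frac{\xi^2P^2}\gamma+\frac{C_2}l\ \ge\ \gamma\Big(h+r-\frac{\xi P}\gamma\Big)^2+\frac{C_2}l,$$

by (A.2), where

$$C_2=\frac{\xi^2P}{\gamma(y)}\{\psi(y)-\psi(x)-3\}+\frac{2\xi\zeta Q+\zeta^2P}{\gamma(x)}.$$

The corresponding quantity at $x$ is

$$C_1=\frac{\zeta^2Q}{\gamma(x)}\{\psi(x)-\psi(y)-3\}+\frac{2\xi\zeta P+\xi^2Q}{\gamma(y)}.$$

Consequently, as $d_1,d_2\downarrow0$,

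$$W(x+d_1,y-d_2)\le W(x,y)-(d_1C_1+d_2C_2)/l+o(d_1+d_2).\tag{A.3}$$

Whenever the smaller interval is admissible, minimality makes the left side at least $W(x,y)+\varepsilon(d_1+d_2)$.

The quantities $C_1$ and $C_2$ cannot both be negative. Indeed, $C_2<0$ requires $\xi P>0$, and $C_1<0$ requires $\zeta Q>0$. In that case

$$\frac{\gamma(y)C_2}{\xi^2P}+\frac{\gamma(x)C_1}{\zeta^2Q}=2(R_1+R_1^{-1})+(R_2+R_2^{-1})-6\ge0,$$

where $R_1=\zeta Q\gamma(y)/\{\xi P\gamma(x)\}$ and $R_2=\zeta^2\gamma(y)/\{\xi^2\gamma(x)\}$.

If $\zeta>0$, rotate the chord slightly upward about its left end and stop at its first further intersection with $K$. This gives admissible intervals with $d_1=0$ and $d_2\downarrow0$. By (A.3), $C_2<0$, so $\xi>0$. Rotating about the right end then gives $C_1<0$, a contradiction. The case $\xi>0$ is symmetric.

Hence $\xi=\zeta=0$, and so $C_1=C_2=0$. Raise the chord slightly, parallel to itself, and take the maximal interval about the midpoint on which $K$ exceeds it. These intervals are admissible with $d_1,d_2\downarrow0$, again contradicting (A.3). □

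**LEMMA 3.** *If $m$ has no hump, then* (A.1) *holds.*

PROOF. Assume $m\not\equiv0$. Since $m$ changes sign at least twice and has no hump, it is nonpositive on some $[c_1,c_2]$ and nonnegative elsewhere. Write $m=m_1+m_0+m_2$ for its left, middle and right parts. These are continuous and nonzero, and the vectors $E\{m_i(U)(1,U)\}$, $i=1,2$, are linearly independent.

Take continuous cutoffs $0\le\chi_j\uparrow1$ with compact support in $\mathcal I$. We can choose $a_j,b_j\to1$ so that

$$h_j=\chi_j(a_jm_1+m_0+b_jm_2)$$

satisfies $Eh_j=EUh_j=0$. Then $K_j(t)=E\{h_j(U)(U-t)_+\}$ has compact support and $K_j''=h_j\gamma$. It is nonnegative by the crossing fact. Apply Lemma 2 and let $j\to\infty$ to obtain $2Em^2\le Em^2+Es^2$. □

By dominated convergence, $M$ is continuous on the compact class of isotropic log-concave densities. It is also positive, so $\rho^2=\sup L/M$ is finite. From now on we suppose, for a contradiction, that $\rho>\sqrt2$.

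The next argument counts degrees of freedom, in the spirit of Fradelizi and Guédon (2004). To make it strict, we perturb $M$ by the asymmetric squared losses of Newey and Powell (1987).

**LEMMA 4.** *The supremum $\rho^2$ is attained by an isotropic density of the form*

$$f(u,z)=k(u)e^{-\lambda z},\qquad u\in\mathcal I,\quad a(u)<z<b(u),\tag{A.4}$$

*where $\lambda\ge0$, $k$ is log-concave, $a$ is finite and convex, and $b$ is either finite and concave or identically $+\infty$.*

PROOF. For $|\tau|<1$, let $\Lambda_\tau(t)=t^2+\tau t|t|$, which is strictly convex. Let $e_\tau(u)$ minimize $E\{\Lambda_\tau(Z-e)\mid U=u\}$. These conditional expectiles determine the conditional law. Indeed, $e_\tau$ runs continuously through the interior of the conditional support, and

$$2\tau E\{(Z-e_\tau)_+\mid U=u\}=(1-\tau)(e_\tau-m).$$

Since $(1-|\tau|)t^2\le\Lambda_\tau(t)\le2t^2$, we also have $(1-|\tau|)(e_\tau-m)^2\le2s^2$.

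For $\delta\ge0$, put

$$\Omega(u,z)=\{z-m(u)\}^2+\delta\int_{-1}^1\Lambda_\tau\{z-e_\tau(u)\}(1-|\tau|)\,d\tau,\qquad M_\delta(f)=\int\Omega f.$$

Then $\Omega$ has all moments, and $M\le M_\delta\le(1+2\delta)M$. The ratio $L/M_\delta$ has the same invariances as $L/M$. It is continuous on the isotropic class, by dominated convergence and convergence of the minima of the convex functions defining the expectiles. Fix a small $\delta>0$, and let the isotropic density $f$ attain its maximum $R\ge\rho^2/(1+2\delta)>1$.

Put $\Phi=z^2-R\Omega$, so that $E\Phi=0$. Let $\tilde f$ be another integrable log-concave function, with $u$ confined to $\mathcal I$ and $\Phi\tilde f$ integrable. Write

$$\Delta=\int z(1,u)^T\tilde f,\qquad G=\int(1,u)^T(1,u)\tilde f.$$

Then

$$\int z^2\tilde f-\Delta^TG^{-1}\Delta=L(\tilde f)\le RM_\delta(\tilde f)\le R\int\Omega\tilde f,$$

where $\Omega$ is still formed from $f$. Hence

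$$\int\Phi\tilde f\le\Delta^TG^{-1}\Delta.\tag{A.5}$$

Equality forces $f$ and $\tilde f$ to have the same conditional expectiles, and hence the same conditional laws.

Take $\tilde f=fe^{-t\chi}$ with $\chi\ge0$ convex and square integrable, and let $t\downarrow0$. Since $\Delta=O(t)$, we obtain

$$E(\Phi\chi)\ge0.\tag{A.6}$$

Truncation from below extends (A.6) to all square integrable convex $\chi$. In particular, $E(\Phi U)=0$.

We claim that $E(U^2Z)\ne0$. Otherwise $\tilde f=fe^{tu}$ has $\Delta=O(t^2)$, and (A.5) gives $E(\Phi U^2)\le0$. But

$$U^2=2\int_0^\infty\{(U-t)_++(-t-U)_+\}\,dt,$$

so (A.6) forces $E\{\Phi(U-t)_+\}=0$ for all $t$. Thus $E(\Phi\mid U)=0$. This is impossible, because $E(\Phi\mid U)\le m^2-(R-1)s^2$, which is negative near a zero of $m$.

Now consider

$$\tilde f=f^{1-t}e^{c_1u+c_2z}.$$

The vector $\Delta$ is continuously differentiable in $(t,c_1,c_2)$ near the origin. Its Jacobian in $(c_1,c_2)$ at the origin has determinant $-E(U^2Z)\ne0$. For small $t>0$, the implicit function theorem gives small $c_1,c_2$ with $\Delta=0$.

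This $\tilde f$ is log-concave, while $\tilde f/f$ is convex and square integrable on the support of $f$. By (A.6), $\int\Phi\tilde f\ge0$, so equality holds in (A.5). The conditional laws therefore agree, which means that $t\log f-c_2z$ does not depend on $z$. Thus $f=k(u)e^{-\lambda z}$ on the interior of its support, with $k$ log-concave.

Finally, let $\delta\downarrow0$ along a sequence for which these densities converge. The limit has $L/M=\rho^2$. The concave log densities converge locally uniformly on the interior of the limiting support, so the limit has the same form. Reflecting $z$ if necessary makes $\lambda\ge0$. The assertions about $a$ and $b$ follow from convexity of the support and integrability. □

Fix the maximizer (A.4). Inequality (A.5) holds for it with $\delta=0$, that is, with

$$\Phi=z^2-\rho^2\{z-m(u)\}^2.$$

If $b\equiv\infty$, then $m=a+1/\lambda$ is convex and has no hump. Suppose therefore that $b$ is finite, and put

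$$\ell=b-a,\qquad d=m-a=D(\ell),\qquad D(x)=\frac1\lambda-\frac x{e^{\lambda x}-1},$$

with $D(x)=x/2$ when $\lambda=0$. The function $D$ is increasing and concave, with $D(0)=0$ and $D'(0)=1/2$. So $\ell$ and $d$ are concave, and $0<d\le\ell/2$.

Let $\mathcal A$ be the set of points of $\mathcal I$ having no neighborhood on which $a$ is affine, and define $\mathcal B$ in the same way from $b$. Let $\nu=ke^{-\lambda a}$, which is log-concave.

**LEMMA 5.** *We have $|a|\ge\rho d$ on $\mathcal A$ and $|b|\ge\rho(\ell-d)$ on $\mathcal B$. On every component $J$ of $\mathcal I\setminus\mathcal A$,*

$$\int_J(a^2-\rho^2d^2)\nu\,du=\int_Ju(a^2-\rho^2d^2)\nu\,du=0.\tag{A.7}$$

PROOF. In (A.4), replace $a$ by $a+\varepsilon\chi$, where $\chi$ is $(u-t)_+$, an affine function, or $\pm a$. For small $\varepsilon>0$ the resulting $\tilde f$ is log-concave, $\Delta=O(\varepsilon)$, and

$$\int\Phi\tilde f=-\varepsilon\int\chi\varphi\,du+o(\varepsilon),\qquad\varphi=(a^2-\rho^2d^2)\nu.$$

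Dominated convergence applies because $\nu\le Ce^{-c(|u|+|a|)}$, while $|\chi|$ and $|m|$ are at most $C(1+|u|+|a|)$. By (A.5), $\int\chi\varphi\ge0$.

It follows that $\varphi$ is orthogonal to $1$, $u$ and $a$, and that

$$H(t)=\int(u-t)_+\varphi\,du=\int(t-u)_+\varphi\,du\ge0.$$

Write $a$ as an affine function plus a mixture of these hinge functions. Then $\int H\,da'=\int a\varphi=0$, so $H=0$ on $\mathcal A$. Every point of $\mathcal A$ thus minimizes $H$, and there $H'=0$ and $H''=\varphi\ge0$. This proves the first assertion and (A.7).

The same argument, with $b-\varepsilon\chi$ in place of $b$ and with $\pm b$ among the choices of $\chi$, gives $\Phi\{u,b(u)\}\ge0$ on $\mathcal B$. □

**LEMMA 6.** *The function $m$ has no hump.*

PROOF. Suppose $u_1<u_0<u_2$ is a hump. Since $a$ is convex and $a<m$, we have $a<0$ on $[u_1,u_2]$. At any point of $\mathcal A$ in this interval, Lemma 5 gives $m=a+d<0$. So $u_0$ lies in a component $J$ of $\mathcal I\setminus\mathcal A$, and we may take $u_1,u_2\in J$.

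On $J$, $m$ is concave, and hence negative outside $[u_1,u_2]$. Thus $v=-a$ is positive and affine on all of $J$. We now take $u_0$ to maximize $m$ on $J$.

The function $\rho d-v$ is concave on $J$ and positive at $u_0$. By (A.7), it must be negative at some $t_1<u_0$ and some $t_2>u_0$ in $J$. If $\omega$ is log-convex, then $\omega/\nu$ is convex, and the crossing fact gives

$$\int_J(v^2-\rho^2d^2)\,\omega\,du\ge0.\tag{A.8}$$

We use (A.8) twice.

First take $\omega=v^{-4}$ and substitute $x=(u-u_0)/v(u)$, so that $dx=v(u_0)v^{-2}du$. With $y=\rho d/v$, we obtain $\int(1-y^2)\,dx\ge0$. An affine function of $u$ divided by $v$ is affine in $x$, so $y$ is a positive concave function of $x$. It exceeds 1 at $u_0$ and is less than 1 at $t_1$ and $t_2$, so the range of $x$ is bounded. Comparison with a tent function shows that the average of $y^2$ over this range is at least $(\max y)^2/3$. Therefore

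$$\rho d\le\sqrt3\,v\qquad\text{on }J.\tag{A.9}$$

Consider a point of $\mathcal B\cap J$. If $b\ge0$ there, Lemma 5 and $\ell\ge2d$ give

$$v=\ell-b\le\rho d-(\rho-1)\ell\le(2-\rho)d.$$

With (A.9) this implies $\rho\le\sqrt3(2-\rho)$, which is false for $\rho>\sqrt2$. So $b<0$, and Lemma 5 gives $v-\ell=-b\ge\ell/2$. In summary,

$$b<0\quad\text{and}\quad\ell\le2v/3\qquad\text{on }\mathcal B\cap J.\tag{A.10}$$

Since $b(u_0)>0$, the point $u_0$ lies in a component $J'$ of $J\setminus\mathcal B$, on which $\ell$ is affine. If $\lambda=0$ or $\ell$ were constant on $J'$, then $m$ would be affine on $J'$ with an interior maximum, hence a positive constant. Then $J'$ would have an endpoint in $\mathcal B\cap J$ with $b>0$, contrary to (A.10).

We may therefore rescale $z$ and change $u$ affinely so that $\lambda=1$ and $\ell(u)=u$ on $J'$. This preserves (A.8) and (A.10). Concavity gives $0<\ell\le u$ on $J$, so $J\subset(0,\infty)$. Write $v=\alpha+\kappa u$. Since $m=D(u)-\alpha-\kappa u$ on $J'$, with a positive maximum at $u_0$,

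$$0<\kappa=D'(u_0)\le\tfrac12,\qquad\alpha<D^*(\kappa):=\sup_{x\ge0}\{D(x)-\kappa x\}.\tag{A.11}$$

On $J'$ the function $b=u-v$ is increasing, so by (A.10), $J'$ extends to the right end of $J$. If $J'$ has a left endpoint $t\in J$, then (A.10) gives $t\le\frac23(\alpha+t/2)$, or $t\le\alpha$. Hence $d=D(u)$ at every $u\in J$ with $u>\alpha$. It follows that

$$\Psi(u)=(\alpha+\kappa u)^2-2D(u)^2\,1\{u>\alpha\}$$

is at least $v^2-\rho^2d^2$ on $J$.

We also have $\alpha>0$ and $\Psi\ge0$ on $(0,\infty)\setminus J$. To see this, note that the concave function $\sqrt2D(u)-\alpha-\kappa u$ is positive at $u_0$ and negative at $t_2$, hence negative beyond $t_2$. If $t_1>\alpha$, it is likewise negative on $[0,t_1]$, and its value at 0 shows that $\alpha>0$. If $t_1\le\alpha$, then $\alpha>0$ and $\Psi\ge0$ on $(0,t_1]$ trivially.

Now use (A.8) with $\omega=\vartheta^{-1}e^{-u/\vartheta}$, where $\vartheta>0$. It gives $\int_0^\infty\Psi\omega\ge0$. Since $1-e^{-u/2}\le D(u)\le u/2$, we conclude that for every $\vartheta>0$,

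$$S_\vartheta(\alpha,\kappa):=(\alpha+\kappa\vartheta)^2+\kappa^2\vartheta^2+\frac{\alpha^3}{6\vartheta}\ \ge\ \frac{2\vartheta^2}{(1+\vartheta)(2+\vartheta)}.\tag{A.12}$$

This is incompatible with (A.11). Using $D'(x)=\{x-D(x)\}/(e^x-1)$, we find that the tangents to $D$ at $x=0,\frac32,3,5,\infty$ have intercept and slope bounded above by

$$T_0=(0,0.5),\quad T_1=(0.17,0.27),\quad T_2=(0.51,0.114),\quad T_3=(0.83,0.028),\quad T_4=(1,0).$$

Since $D^*$ is convex, $(\alpha,\kappa)$ is bounded above, coordinatewise, by a convex combination of $T_{j-1}$ and $T_j$ for some $j$. On the positive quadrant, $S_\vartheta$ is convex and increasing in each argument. So $S_\vartheta(\alpha,\kappa)$ is at most the larger of $S_\vartheta(T_{j-1})$ and $S_\vartheta(T_j)$. The following table rounds these values up and rounds the right side of (A.12) down.

| $j$ | $\vartheta$ | $S_\vartheta(T_{j-1})$ | $S_\vartheta(T_j)$ | Right side of (A.12) |
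|---|---|---|---|---|
| 1 | 1/2 | 0.125 | 0.113 | 0.133 |
| 2 | 3/2 | 0.496 | 0.508 | 0.514 |
| 3 | 3 | 0.851 | 0.875 | 0.900 |
| 4 | 5 | 0.980 | 1.034 | 1.190 |

In every row, (A.12) fails. □

We can now complete the proof of Theorem 1. Whether $b$ is finite or infinite, the maximizer (A.4) has no hump. Lemma 3 then gives

$$\rho^2=1+Em^2/Es^2\le2,$$

contrary to our supposition. Hence $L\le2M$ for every log-concave density in the plane. □
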